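# The Price of Parameterless Nearest Neighbor Search in an LSH Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a query algorithm for the LSH forest that solves the $k$-nearest neighbor problem with error probability $\delta$ and competes with the best depth and number of repetitions for each query. The running time bound of PUFFINN exceeds the cost of such a tuned search by an additive term that grows with the whole forest and can be polynomially larger than the tuned cost. On $n$ points, our algorithm is within a constant factor of the tuned cost whenever the tuned search uses $n^{\Omega(1)}$ repetitions or $\delta\le 1/\log\log n$. It is always within a factor $O(\log\log\log n)$. We describe datasets in Hamming space on which this triple logarithm is necessary for every algorithm that accesses the forest through the buckets of the query. In that model, this settles a question of Christiani, Pagh, and Thorup.

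## 1 Introduction

### 1.1 Our results

An LSH forest with $L$ tries of depth $K$ answers a $k$-nearest neighbor ($k$-NN) query by inspecting some number of tries at some depth. Let $OPT(L,K,k,\delta)$ be the cost of the best such choice that finds each neighbor with probability $1-\delta$. Aumüller, Christiani, Pagh, and Vesterli [3] proved that the query algorithm of PUFFINN, which is not told this choice, terminates with probability $1-\delta$ in expected time

$$O\big(OPT(L,K,k,\delta/k)+L(K+k)\big).\tag{1}$$

This bound has two drawbacks:

- The additive term grows with the index, however easy the query is. Suppose that $k=1$, $\delta$ is constant, the neighbor has collision probability $1/2$, and all other points have $2^{-10}$. With $L=\sqrt n$ and $K=\log n$, the tuned cost is $O(n^{0.1}\log n)$, but the algorithm visits all $\sqrt n$ tries.
- The benchmark has error $\delta/k$. For constant $\delta$, it needs $\Theta(\log k)$ times more repetitions than the requested quality does.

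We make the following contributions.

1. We give an algorithm for the same forest whose overhead is $O(\log\log\log n)$ times the tuned cost, and never more than an additive $O(L(K+k))$. The overhead is a constant factor if the tuned search uses $n^{\Omega(1)}$ tries or if $\delta\le1/\log\log n$ (Theorem 5 in Section 3).
2. For the problem as defined in [3], we replace $\delta/k$ by $\delta^2/2$. With $3L$ tries, the benchmark therefore becomes $OPT(L,K,k,\delta)$ itself (Section 3).
3. We prove that for constant $\delta\le 1/10$ a factor $\Omega(\log\log\log n)$ is unavoidable, already for $k=1$ and bit sampling (Theorem 8 in Section 4).

As in [3], we assume that collision probabilities can be computed. For $k\ge2$ our bound is never asymptotically worse than (1). For $k=1$ it has $\delta/2$ in place of $\delta$. The lower bound concerns algorithms that follow the query down the tries, read bucket sizes, and retrieve points from buckets. It does not cover other data structures.

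### 1.2 Related work

**Adaptive LSH queries.** Locality-sensitive hashing (LSH) is due to Indyk and Motwani [10], and the LSH forest was developed by Bawa et al. [4]. Dong et al. [8] proposed stopping a search according to the collision probability of the current $k$-th candidate. PUFFINN [3] applies this rule to a bottom-up traversal of the forest, and we reuse that traversal and its analysis as one component. The approach was later carried over to closest pairs [2]. Recently, Loh and Lee [11] gave per-query recall guarantees for a different index, based on quantization.

**Competing with a tuned search.** Ahle et al. [1] select a depth from bucket sizes when the search radius is given, using a non-constant factor of extra repetitions. The work closest to ours is by Christiani, Pagh, and Thorup [7]. For $k=1$ and $\delta=1/n$, they match the tuned cost using $O(L)$ tries, without computing collision probabilities. We borrow their use of doubling budgets and of abandoning expensive searches.

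Their proof takes a union bound over depths, which is affordable at $\delta=1/n$. They ask whether the tuned cost can be matched at constant success probability, even with computable collision probabilities. Our answer is yes when the tuned search uses polynomially many tries, and no in general.

**Estimation and sequential testing.** We weight the size of a bucket by a function of one random member, as in the hashing-based estimators of Charikar and Siminelakis [5]. Our lower bound is related to Farrell's iterated-logarithm bound for sequential tests [9]. Its last step, a change of measure over disjoint ranges of stopping times, follows Chen and Li [6].

## 2 Preliminaries

### 2.1 Problem Definition

Fix a dataset $S$ of $n\ge16$ points in a distance space, with repeated points allowed, and a query $q$. Let $x_1,\dots,x_n$ be the points in order of distance from $q$, with ties broken by a fixed rule. We write $\log$ for the binary logarithm.

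**Definition 1.** An algorithm solves the *$(k,\delta)$-NN problem* [3] if it outputs a list of $k$ distinct data points in which each entry lies in $\{x_1,\dots,x_k\}$ with probability at least $1-\delta$. It has the *per-neighbor guarantee* if each of $x_1,\dots,x_k$ is in the list with probability at least $1-\delta$.

The second property implies the first once the list is put in random order. We say that an algorithm *terminates with probability $1-\delta$ in expected time $T$* if its expected time is at most $T$ conditioned on some event of probability at least $1-\delta$. This is the meaning of (1).

### 2.2 Locality-Sensitive Hashing

Let $\mathcal H$ be a distribution over hash functions such that $p_z:=\Pr_{h\sim\mathcal H}[h(z)=h(q)]$ is a non-increasing function of the distance from $q$ to $z$. Put

$$p=p_{x_k},\qquad C(i)=\sum_{z\in S}p_z^i,$$

with $0^0=1$. Hash evaluations, distances, collision probabilities, arithmetic, and dictionary operations have unit cost.

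For a sum $X$ of independent $[0,1]$-valued variables, we use the Chernoff bounds

$$\Pr[X\le M/2]\le e^{-M/8}\ \text{ if } \mathrm E X\ge M,\qquad \Pr[X\ge 2M]\le e^{-M/3}\ \text{ if }\mathrm E X\le M.\tag{2}$$

## 3 Data Structure

We describe the index and the query algorithm, and then establish correctness and running time. The longer calculations are in Appendix A.

### 3.1 Description

**LSH tries.** Trie $j$ uses independent functions $h_{1,j},\dots,h_{K,j}\sim\mathcal H$. The *bucket* $S_{i,j}$ at level $i$ consists of the points that agree with $q$ on the first $i$ of them, so $\mathrm E|S_{i,j}|=C(i)$. It is *heavy* if $|S_{i,j}|>i$ and *light* otherwise. Set $N_{i,j}=|S_{i,j}|$ for heavy buckets and $N_{i,j}=0$ for light ones. Then $N_{i,j}$ is non-increasing in $i$.

As in [3], a node is not split once it is light or has depth $K$. The points of a trie are stored in an array in leaf order, so each node is an interval. Its size and a uniformly random member are thus available in constant time.

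Let $D_j$ be the first level at which $S_{i,j}$ is light, or $K$ if there is none, and let $\mu=\mathrm E D_j$. To *open* trie $j$ is to follow $q$ down to its leaf at level $D_j$, which takes time $O(D_j)$.

**Fact 2.** Opening a trie reaches all its heavy buckets. If $S_{i,j}$ is light, then the leaf is light, contains $S_{i,j}$, and has at most $D_j$ points. Moreover, $\mu\le i+C(i)$ for all $0\le i\le K$.

For the last claim, let $a=\max\{i,|S_{i,j}|\}$. Either $a>K$ or $S_{a,j}$ is light, so $D_j\le a$.

**Query algorithm.** The algorithm has a rank $1\le m\le k$ and an error parameter $\eta\le1/4$. Both will be set from $k$ and $\delta$. Put $\lambda=\ln(1/\eta)>1$.

We interleave three searches step by step: a linear scan, a *bottom-up search*, and a *planned search*. The first to stop supplies the answer. Each search keeps its own list of the $k$ closest distinct points it has scanned, initially $k$ arbitrary points. Let $\hat p$ be the collision probability of the $m$-th closest point in that list. By linear-time selection, the list and $\hat p$ can be updated in time $O(k)$ plus the number of newly scanned points.

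We always have $\hat p\le p_{x_m}$. Once $m$ of the points $x_1,\dots,x_k$ have been scanned, we have $\hat p\ge p$.

**Bottom-up search.** This is essentially the algorithm of [3], and it is run only if $L\ge\lambda$. Order the pairs $(i,j)$ by decreasing $i$ and then by increasing $j$. For $\pi\in[0,1]$, let $\mathrm{pos}(\pi)=(i,\lceil\lambda/\pi^i\rceil)$, where $i\le K$ is the largest level with $L\pi^i\ge\lambda$. Increasing $\pi$ never moves this position later.

Open all tries and scan the light leaves. Then scan the heavy buckets in order, omitting the interval already scanned in the same trie. Every $k$ steps, update $\hat p$ and stop if all heavy buckets up to $\mathrm{pos}(\hat p)$ are finished.

**Planned search.** This search doubles a budget $B$. For each budget it chooses a level and a number of tries using one part of the forest, and carries out that plan on another part.

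Let $c\ge96$ be a sufficiently large integer constant. For integers $1\le s\le\log n$, define

$$\omega(s)=\log\frac{4\log n}{s}\ \ge 2,\qquad \Lambda_s=\lceil c(\lambda+\log\omega(s))\rceil .$$

Since $0\le\omega(s)-\omega(s+1)\le1$,

$$\Lambda_{s+1}\le\Lambda_s\le\Lambda_{s+1}+c\le2\Lambda_{s+1}.\tag{3}$$

Let $s_{\max}$ be the largest such $s$ with $3\Lambda_s2^s\le L$. If there is none, the planned search is not run. Set aside three disjoint groups of $\lfloor L/3\rfloor$ tries, called *pilot*, *planning*, and *search* tries. By (3), each group has at least $\Lambda_s2^s$ tries for every $s\le s_{\max}$.

A round has parameters $B$, $s$, $U=2^s$, and $\Lambda=\Lambda_s$. Its *grid* of levels is generated from $1$ by the rule $i\mapsto\min\{K,\lceil(1+1/s)i\rceil\}$, keeping only levels up to $B$.

For each grid level $i$ and each integer $0\le r\le s/12$, put $\Delta=\lceil3ri/s\rceil$. In each of the first $\Lambda U/2^r$ planning tries, let

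$$Y_j=N_{i-\Delta,j}\cdot\tilde p_z^{\,\Delta},\qquad \tilde p_z=\max\{p_z,n^{-1/i}\},$$

where $z$ is a fresh uniform sample from $S_{i-\Delta,j}$. If that bucket is light, then $Y_j=0$ and no sample is needed. Let $b_{i,r}$ be the average of $\min\{Y_j/B,\,4^{-r}\}$ over these tries.

The quantity $\Lambda U2^rb_{i,r}$ is a sum of independent $[0,1]$-valued variables, so (2) applies to it. Also,

$$\mathrm E\,b_{i,r}\le\frac1B\sum_{z\in S}p_z^{i-\Delta}\tilde p_z^{\,\Delta}\le\frac1B\sum_{z\in S}\tilde p_z^{\,i}\le\frac{C(i)+1}{B}.\tag{4}$$

A pair $(i,u)$, with $i$ on the grid and $u\in\{1,2,4,\dots,U\}$, is *admissible* if $b_{i,r}\le1/(16u)$ for every $r$.

> **Algorithm 1:** planned-kNN$(q,k,m,\eta)$
>
> Open $\lceil c\lambda\rceil$ pilot tries, and let $d$ be the lower median of their depths $D_j$. For each integer $t\ge1$ with $k\le d2^t\le n$, in increasing order, perform the following round.
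>
> 1. Set $B=d2^t$ and $s=\min\{t,s_{\max}\}$.
> 2. Open the first $\Lambda U$ planning tries and compute all $b_{i,r}$.
> 3. Let the *plan* be an admissible pair $(i,u)$ maximizing $u^{1/i}$. If there is none, go to the next round.
> 4. Open the first $\Lambda u$ search tries and scan their light leaves. In each of them, scan $S_{i,j}$ if $0<N_{i,j}\le B$, and *skip* it if $N_{i,j}>B$.
> 5. If at most $\Lambda/2$ buckets were skipped and $u\hat p^{\,i}\ge1$, return the list.

The test with $r=0$ checks that the plan is affordable. It can overlook a neighbor whose bucket is usually oversized, and it has up to $\log n$ rounds in which to do so. The tests with $r>0$ look $\Delta$ levels higher, where the neighbor's bucket appears more often, and extrapolate its size. We will show that the extrapolation can be too optimistic in only a few rounds.

### 3.2 Correctness

Fix $x\in\{x_1,\dots,x_m\}$ and write $\pi=p_x$. A plan $(i,u)$ *covers* $x$ if $u\pi^i\ge1$. Since $\hat p\le\pi$, Algorithm 1 can stop only on a covering plan. If $\pi=0$ it never stops, so in discussing plans we assume $\pi>0$.

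We call $x$ *hidden* at $(i,B)$ if

$$\Pr[N_{i,j}>B\mid x\in S_{i,j}]>1/2.$$

A covering plan is *misleading* if $x$ is hidden at its level and budget. We regard plans as defined for all rounds, whether or not these are reached. The plans are independent of the search tries. Let $W_s$ be the number of distinct values of $u$ in misleading plans of rounds with parameter $s$. Appendix A.1 proves the following.

**Lemma 3.** For $1\le\sigma\le s_{\max}$, we have $\sum_{s\ge\sigma}\mathrm E W_s=O(\omega(\sigma)^2)$, with a constant independent of $c$.

**Lemma 4.** Each of $x_1,\dots,x_m$ is reported with probability at least $1-2\eta$.

*Proof.* Once $x$ is scanned, it stays in the list. It suffices to show that the bottom-up search and the planned search each stop without scanning $x$ with probability at most $\eta$.

The bottom-up search does not stop before the fixed position $\mathrm{pos}(\pi)=(i,j)$. It therefore misses $x$ with probability at most $(1-\pi^i)^j\le\eta$.

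For the planned search, condition on all plans. Suppose first that it stops without $x$ on a plan that is not misleading. Then it missed $x$ in the first round whose plan is covering and not misleading. In that round, each search trie yields $x$ with probability at least $\pi^i/2\ge1/(2u)$. This case therefore has probability at most $e^{-\Lambda/2}\le\eta^{c/2}$.

Suppose instead that it stops without $x$ on a misleading plan $(i,u)$ with parameter $s$. Every level-$i$ bucket of that round containing $x$ was skipped, so there are at most $\Lambda_s/2$ of them. Let $i(u)\ge i$ be the largest level up to $K$ with $u\pi^{i(u)}\ge1$. Then $x\in S_{i(u),j}$ holds for at most $\Lambda_s/2$ of the first $\Lambda_su$ search tries. This event depends on the plan only through $(s,u)$, and by (2) it has probability at most $e^{-\Lambda_s/8}$.

Averaging over plans, the failure probability is at most

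$$\eta^{c/2}+\eta^{c/8}\sum_s\mathrm E[W_s]\,\omega(s)^{-c/8}.$$

By Lemma 3, the values of $s$ with $2^a\le\omega(s)<2^{a+1}$ contribute $O(4^a2^{-ac/8})$ to the sum. The sum is thus bounded by an absolute constant, and the whole expression is at most $\eta$ for large $c$. ∎

### 3.3 Running Time

Call a level $0\le i\le K$ *feasible* for $\eta$ if $Lp^i\ge\ln(1/\eta)$. For such a level, define

$$\tau_i=\frac{i+C(i)}{p^i},\qquad \rho_i=\min\Big\{1,\frac{\log(2p^{-i})}{\log n}\Big\}.$$

The benchmark of [3] is

$$OPT(L,K,k,\eta)=\ln(1/\eta)\cdot\min\{\tau_i: i\text{ feasible for }\eta\}.$$

The feasibility inequality is printed in the opposite direction in [3]. We use the intended one, which says that at most $L$ tries are needed.

**Theorem 5.** Let $0<\delta\le1/2$, and choose the parameters in one of two ways.

- **(a)** With $m=k$ and $\eta=\delta/\max\{k,2\}$, the algorithm has the per-neighbor guarantee.
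- **(b)** With $m=k-\lfloor\delta k/2\rfloor$, $\eta=\delta^2/2$, and the output in random order, it solves the $(k,\delta)$-NN problem.

In both cases, for every level $i$ feasible for $\eta$, the algorithm terminates with probability $1-\delta$ in expected time

$$O\Big(\tau_i\ln(1/\eta)+\min\big\{\tau_i\log\log(4/\rho_i),\ L(K+k)\big\}\Big).$$

At the optimal level, the first term is $OPT(L,K,k,\eta)$. The factor $\log\log(4/\rho_i)$ is constant if $p^{-i}\ge n^{\Omega(1)}$. It is always $O(\log\log\log n)$, since $\rho_i\ge1/\log n$. Hence the first term also dominates when $\delta\le1/\log\log n$.

In case (b) we have $\ln(1/\eta)\le3\ln(1/\delta)$. A level feasible for $\delta$ with $L$ tries is therefore feasible for $\eta$ with $3L$ tries. This gives the comparison with $OPT(L,K,k,\delta)$ stated in the introduction.

The theorem rests on two lemmas, proved in Appendices A.2 and A.3. In both, $i^*$ is a feasible level with $\tau:=\tau_{i^*}\le n/256$, and $\theta:=\eta k/(k-m+1)$ is at most $1/2$. Since $\tau_0=n$, we have $i^*\ge1$ and $p>0$. Moreover, $\tau\ge\max\{k,p^{-i^*}\}$. Put $s^*=\lceil\log(2p^{-i^*})\rceil$, so that $1\le s^*\le\log n$.

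**Lemma 6.** The bottom-up search terminates with probability $1-\theta$ in expected time $O(\min\{Lp^{i^*}\tau,\ \lambda\tau+L(K+k)\})$.

**Lemma 7.** If $3\Lambda_{s^*}2^{s^*}\le L$, the planned search terminates with probability $1-\theta$ in expected time $O(\Lambda_{s^*}\tau)$.

*Proof of Theorem 5.* Guarantee (a) follows from Lemma 4. In case (b), the expected fraction of correct entries is at least

$$(m/k)(1-2\eta)\ge(1-\delta/2)(1-\delta^2)\ge1-\delta.$$

After shuffling, this expected fraction is the success probability of each entry. In both cases $\theta\le\delta$, where for (b) we use $k-m+1>\delta k/2$.

Take $i^*=i$. If $\tau_i>n/256$, the linear scan meets the time bound. Otherwise, Lemma 6 gives the bound $O(\lambda\tau+L(K+k))$.

We also obtain the bound $O(\Lambda_{s^*}\tau)$. Either Lemma 7 applies, or $Lp^{i^*}<12\Lambda_{s^*}$ and Lemma 6 gives it. Finally, $s^*\ge\rho_i\log n$ implies $\Lambda_{s^*}=O(\lambda+\log\log(4/\rho_i))$. ∎

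## 4 A Difficult Dataset

### 4.1 Access Model

A *forest algorithm* knows $n$, $L$, $K$, $\delta$, and the collision probability at every distance. It starts at the root of each trie and learns about the input through two operations of unit cost.

- It may advance one level along the path of $q$ in a trie. It learns the size of the new bucket.
- It may name a bucket it has reached and a set of previously retrieved points. It receives a uniformly random point of the bucket outside that set, together with its distance from $q$, or learns that there is none.

Other computation is free. These operations suffice for the adaptive forest algorithms of [3] and [7], and for the algorithm of Section 3.

**Theorem 8.** Let $\delta\le1/10$, let $n$ be sufficiently large, and let $K\ge\log n$ and $L\ge\ln(1/\delta)\log n$. Consider a forest algorithm that solves the $(1,\delta)$-NN problem for bit sampling in Hamming space. There is an instance with $n$ points on which, with probability at least $1/2$, it performs

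$$\Omega\Big(OPT(L,K,1,\delta)\cdot\frac{\log\log\log n}{\ln(1/\delta)}\Big)$$

operations.

By Markov's inequality, the same lower bound holds for the notion of running time in Section 2.1. For constant $\delta\le1/10$, the worst-case overhead in Theorem 5 is therefore optimal as a function of $n$. We place no restriction on the dimension.

### 4.2 Construction

For an integer $w$, put $Q=8^w$. Define classes of points $A_{2w},\dots,A_1$, in this order, by

$$\nu_i=2+\sum_{i<a\le2w}|A_a|,\qquad R_i=Q^4\nu_i^2,\qquad |A_i|=R_i^{2i+1}.$$

The recursion gives $6\log\nu_i\le\log\nu_{i-1}\le O(w)(w+\log\nu_i)$, and hence $6^{2w}\le\log\nu_0\le w^{O(w)}$. Choose the largest $w$ with $\nu_0\le n$. Then $\log w=\Omega(\log\log\log n)$. The dataset consists of the classes, two points $x$ and $y$, and $n-\nu_0$ padding points.

We specify which points collide with $q$ under one random hash function. In instance $I_\infty$, a fair coin decides whether a *gate* is open. All coins are independent.

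- The point $x$ collides exactly when the gate is open.
- The point $y$ has its own coin and collides with probability $p_y=\frac12(1-\frac1{4w})$.
- Each point of $A_i$ has its own coin with success probability $R_i^{-2}$. For $i<w$, it collides when its coin succeeds. For $i\ge w$, the gate must also be open.
- Padding points never collide.

For $w<t\le2w$, instance $I_t$ is the same, except that $x$ and the classes $A_i$ with $i\ge t$ are *switched off* and never collide. The nearest neighbor is $x$ in $I_\infty$ and $y$ in $I_t$.

These are instances of bit sampling. All probabilities are rational, so the coins can be defined on a finite uniform probability space. Use its outcomes as coordinates, let $q$ be the zero vector, and give a point a zero exactly in the outcomes where it collides.

In $I_t$ we have $p_y^t\ge2^{-t-1}$ and $C(t)\le1+\sum_{i<t}1/R_i\le2$. Level $t$ is feasible for $\delta$, since $\log n\ge2^{2w+1}$. Thus

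$$OPT(L,K,1,\delta)\le8w2^t\ln(1/\delta).\tag{5}$$

The purpose of class $A_i$ is to conceal all later classes at level $i$ and to disappear at level $i+1$. An algorithm must then spend $w$ operations in a trie before it learns anything useful about the gates.

### 4.3 Proof of Theorem 8

Let $G_j$ be the number of open gates in trie $j$ before the first closed one. Call $(i,j)$ *crowded* if $1\le i\le2w$, class $A_i$ is not switched off, and either $i<w$ or $G_j\ge i$.

In the *ideal* version of an instance, a crowded bucket is replaced by $S_{i,j}\cap A_i$, and every other non-root bucket by $S_{i,j}\cap\{x,y\}$. A root still reports size $n$, but returns only padding points and points of $A_1$. We cut off the algorithm, with no output, if it exceeds $Q$ operations.

**Lemma 9.** On each of the instances, the real and ideal transcripts have total variation distance $o(1)$ as $w\to\infty$.

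*Proof.* The tries are independent and identically distributed, so we may assume that only the first $Q$ are used. Condition on their gates. Changing the roots contributes at most $Q\nu_1/(n-Q)=o(1)$ to the distance.

Next, delete each class $A_i$ from all buckets deeper than level $i$. The expected number of its points at level $i+1$ of a trie is at most $1/R_i$. This step therefore contributes at most $Q\sum_i1/R_i=o(1)$. All buckets that are not crowded are now ideal. A crowded bucket has the form $X\cup Y$, where $X=S_{i,j}\cap A_i$ and the remainder $Y$ has at most $\nu_i$ points.

Replace $X\cup Y$ by $X$, one bucket at a time, in order of increasing level. When a bucket is treated, $A_i$ has already been removed from every other non-root bucket of its trie. So $X$ is independent of $Y$ and of all other buckets, and we condition on these.

The size $|X|$ is binomial, with mean $R_i$ and variance between $R_i/2$ and $R_i$. It lies in $[R_i/2,3R_i/2]$ except with probability at most $4/R_i$. Form $X^+$ by adding $|Y|$ further random points of $A_i$ to $X$.

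The buckets $X\cup Y$ and $X^+$ have the same size. Retrievals from them can be coupled until one falls outside $X$, which has probability $O(Q\nu_i/R_i)$ in total.

Both $X^+$ and $X$ are uniform given their sizes. Their distance is thus that between a binomial variable and its shift by $|Y|$. By unimodality, this is at most $|Y|$ times the largest binomial probability, which is $O(\nu_i/\sqrt{R_i})$.

Each replacement therefore contributes $O(Q^{-2})$, and there are at most $2wQ$ replacements. ∎

*Proof of Theorem 8.* Put $\kappa=(\log w)/32$. Suppose that on every $I_t$ the algorithm finishes within $\kappa w2^t\le Q$ operations with probability above $1/2$. By (5), it suffices to derive a contradiction.

Write $\Pr_t$ and $\Pr_\infty$ for probabilities in the ideal instances. A trie is *entered* when the algorithm reaches level $w$ in it. Let $Z$ be the number of entered tries. Correctness and Lemma 9 give

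$$\Pr\nolimits_\infty[\text{output }y]\le\tfrac18,\qquad \Pr\nolimits_t[\text{output }y,\ Z\le\kappa2^t]\ge\tfrac38.$$

Ideal buckets at levels less than $w$ are independent of the gates. We may therefore assign independent gate counts $G^{(1)},G^{(2)},\dots$ to the tries in the order they are entered. Run the algorithm on ideal $I_t$ and ideal $I_\infty$ with the same randomness. Two properties follow from the definition of the ideal buckets:

- The runs agree until a trie with $G^{(a)}\ge t$ is entered.
- The run on $I_t$ depends on $G^{(a)}$ only through $\min\{G^{(a)},t-1\}$.

Since $\Pr[G^{(a)}\ge t]=2^{-t}$, the first property gives $\Pr_t[\text{output }y,\ Z\le2^t/8]\le\frac18+\frac18$. Hence the event

$$F_t=\{\text{output }y,\ \ 2^t/8<Z\le\kappa2^t\}$$

has $\Pr_t[F_t]\ge1/8$.

Let $V$ count the indices $a\le\kappa2^t$ with $G^{(a)}\ge t-1$. Then $\mathrm EV\le2\kappa$, so $\mathrm E_t[V\mid F_t]\le16\kappa$. Condition on the truncated gate counts and all other randomness, which fixes the run on $I_t$. With probability $2^{-V}$, none of these $V$ indices has $G^{(a)}\ge t$. If $F_t$ also holds, the two runs coincide. Jensen's inequality gives

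$$\Pr\nolimits_\infty[F_t]\ge\Pr\nolimits_t[F_t]\cdot\mathrm E_t[2^{-V}\mid F_t]\ge\frac{2^{-16\kappa}}8=\frac1{8\sqrt w}.$$

The events $F_t$ and $F_{t'}$ are disjoint when $t'\ge t+\log(8\kappa)$. We can thus choose $\Omega(w/\log\log w)$ pairwise disjoint events with $w<t\le2w$. For large $w$, their probabilities under $\Pr_\infty$ sum to more than one, a contradiction. ∎

## A Remaining Details of the Analysis

### A.1 Proof of Lemma 3

Condition on $d$. This fixes the parameters and the grid of every round. Put $\ell=\log(1/\pi)$. Within a round, we use the following terms for a grid level $i$.

- It is *suspect* if $x$ is hidden at $(i,B)$ and $U\pi^i\ge1$.
- For $1\le r\le s/12$, it is *$r$-critical* if it is suspect, $U\pi^i\le2^r$, and $\mathrm E\,b_{i,r}<\pi^i/8$.
- It *passes* if $b_{i,r}\le\pi^i/16$ for every $r$.

Only passing is random. The level of a misleading plan is suspect and passes, because $1/U\le1/u\le\pi^i$. We need three observations.

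**(O1)** *If $i$ is suspect and $U\pi^i\ge2^r$ for some $r\ge0$, then $\Pr[b_{i,0}\le\pi^i/16]\le e^{-2^r}$.* Indeed, $\mathrm E\,b_{i,0}\ge\Pr[N_{i,j}>B]\ge\pi^i/2$, so (2) gives the bound $e^{-\Lambda2^r/16}$.

**(O2)** *For $1\le r\le s/12$, a suspect level that is not $r$-critical passes with probability at most $e^{-2^r}$.* Either (O1) applies, or $\mathrm E\,b_{i,r}\ge\pi^i/8$ and (2) gives the bound $e^{-\Lambda2^r/64}$.

**(O3)** *For fixed $s$ and $1\le r\le s/12$, at most $2r+2$ grid levels satisfy $1\le U\pi^i\le2^r$.* The condition reads $s-r\le i\ell\le s$, and $s/(s-r)\le(1+1/s)^{2r}$. Consecutive grid levels other than $K$ have ratio at least $1+1/s$.

The main step is to show that few rounds contain critical levels.

**Lemma 10.** For each $r\ge1$, only $O(r\,\omega(\sigma))$ rounds with $s=t\ge\max\{\sigma,12r\}$ contain an $r$-critical level.

*Proof.* Level $1$ can be $r$-critical in at most $r+1$ of these rounds, since this requires $s-r\le\ell\le s$. In every other round containing an $r$-critical level, choose one such level $i\ge2$. From $s-r\le i\ell\le s$ and $r\le s/12$, we get $\ell>0$ and

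$$2\Delta\le i,\qquad 2r\le\Delta\ell\le3r+\ell.\tag{6}$$

In particular, $\pi^\Delta\le4^{-r}$.

Consider one auxiliary trie whose $K$ hash functions are drawn independently, each conditioned on $h(x)=h(q)$. Write $\Pr^*$ for its law and drop the index $j$. Its first $a$ levels are distributed as those of an ordinary trie conditioned on $x\in S_a$.

*One round.* Draw $z$ uniformly from $S_{i-\Delta}$ and put $\alpha=(\tilde p_z/\pi)^\Delta\ge n^{-\Delta/i}$. We bound three probabilities.

First, $\Pr^*[N_i>B]>1/2$, because $x$ is hidden.

Second, if $N_{i-\Delta}\alpha\ge B$, then the corresponding term $\min\{Y/B,4^{-r}\}$ is at least $\pi^\Delta$. Hence

$$\mathrm E\,b_{i,r}\ge\pi^{i-\Delta}\cdot\pi^\Delta\cdot\Pr\nolimits^*[N_{i-\Delta}\alpha\ge B].$$

Since $i$ is $r$-critical, the last probability is below $1/8$.

Third, a point $v\in S_{i-2\Delta}$ survives $\Delta$ further levels with probability at most $(\tilde p_v/\pi)^\Delta$. Therefore

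$$\mathrm E^*\Big[\frac{|S_{i-\Delta}|}{\alpha}\ \Big|\ S_{i-2\Delta}\Big]=\mathrm E^*\Big[\sum_{v\in S_{i-\Delta}}(\pi/\tilde p_v)^\Delta\ \Big|\ S_{i-2\Delta}\Big]\le|S_{i-2\Delta}|.$$

By Markov's inequality, $|S_{i-\Delta}|/\alpha\le8|S_{i-2\Delta}|$ with probability at least $7/8$.

With probability at least $1/4$, we thus have $N_i>B$, $N_{i-\Delta}\alpha<B$, and $|S_{i-\Delta}|/\alpha\le8|S_{i-2\Delta}|$ together. The first inequality implies $N_{i-\Delta}=|S_{i-\Delta}|\ge|S_i|$. Using the second alone, and then the product of the second and third, we obtain

$$B<|S_i|\le Bn^{\Delta/i},\qquad |S_i|^2\le8B\,|S_{i-2\Delta}|.\tag{7}$$

Define $\gamma=\log(|S_i|/B)/(2r+2\ell)$. When (7) holds, (6) and $i\ell\ge s/2$ give

$$0<\gamma\le3(\log n)/\sigma.\tag{8}$$

*Many rounds.* List the rounds with a chosen level in order, and retain every $(9r+2)$-th one, starting with the first. Recall that $s-r\le i\ell\le s$ in each of them. Advancing $r+1$ places in the list therefore increases $i$ by at least one, and advancing $7r$ places increases $i\ell$ by at least $6r$. For two retained rounds, with primes marking the later one, it follows that

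$$i'-i\ge2+6r/\ell\ge2\Delta',\qquad s'-s\ge(i'-i)\ell-r\ge2\ell+5r.$$

Suppose (7) holds for both rounds in the auxiliary trie. Since $S_i\supseteq S_{i'-2\Delta'}$ and $B'/B=2^{s'-s}$,

$$\frac{|S_i|}{B}\ge2^{s'-s-3}\Big(\frac{|S_{i'}|}{B'}\Big)^2\ge2^{2r+2\ell}\Big(\frac{|S_{i'}|}{B'}\Big)^2.$$

This says that $\gamma+1\ge2(\gamma'+1)$. By (8), all these values of $\gamma+1$ lie between $1$ and $4(\log n)/\sigma$. So in every outcome, (7) holds for at most $1+\omega(\sigma)$ retained rounds.

Each retained round satisfies (7) with probability at least $1/4$. Taking expectations, there are at most $4(1+\omega(\sigma))$ retained rounds. ∎

*Proof of Lemma 3.* Let $r_0=\lceil\log\log n\rceil$. We split the count into four parts.

*Small $s$.* We always have $W_s\le s+1$, so the values $\sigma\le s<12r_0$ contribute $O(r_0^2)$. If any such value exists, then $\omega(\sigma)=\Omega(r_0)$, as required. From now on, let $s\ge12r_0$.

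*Levels that are not $r_0$-critical.* There are at most $2n$ pairs of a round and a grid level, because the budgets sum to at most $2n$. By (O2), each suspect level of this kind passes with probability at most $1/n$. These levels contribute at most $2$.

*Critical levels in rounds with $s=t$.* Classify an $r_0$-critical level by the least $r\ge1$ for which it is $r$-critical. By Lemma 10 and (O3), class $r$ contains $O(r^2\omega(\sigma))$ pairs of a round and a level. For $r\ge2$, each passes with probability at most $e^{-2^{r-1}}$ by (O2). Summing over $r$ gives $O(\omega(\sigma))$.

*Critical levels in rounds with $t>s_{\max}$.* These rounds share $s$, $U$, and $\Lambda$, and their grids are initial segments of one sequence. For $1\le r\le r_0$, at most $2r+2$ levels satisfy $2^{r-1}\le U\pi^i\le2^r$. Each allows at most $r+1$ values of $u$ in a covering plan.

Fix such a level. Its statistic $b_{i,0}$ uses the same tries in all these rounds and is non-increasing in $B$. If the level is ever suspect and passes, then $b_{i,0}\le\pi^i/16$ in the last round in which it is suspect. By (O1), this has probability at most $e^{-2^{r-1}}$. The contribution is $\sum_rO(r^2)e^{-2^{r-1}}=O(1)$. ∎

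### A.2 Proof of Lemma 6

This follows the analysis in [3]. Let $(i',j')=\mathrm{pos}(p)$, so that $i'\ge i^*$. Each of $x_1,\dots,x_k$ is absent from all of $S_{i',1},\dots,S_{i',j'}$ with probability at most $\eta$. By Markov's inequality, at least $m$ of them are present with probability at least $1-\theta$.

On this event, the search stops within $O(k)$ steps of finishing position $(i',j')$. With the convention $S_{K+1,j}=\emptyset$, its cost is then

$$O\Big(k+\sum_{j\le L}D_j+\sum_{j\le j'}|S_{i',j}|+\sum_{j>j'}|S_{i'+1,j}|\Big).$$

Conditioning on the event at most doubles the expectation of this expression. By Fact 2 and $i'\ge i^*$, the expectation is $O(k+L(i^*+C(i^*)))=O(Lp^{i^*}\tau)$.

For the other bound, the depths and the collisions with $x_1,\dots,x_k$ contribute $O(L(K+k))$. We have $j'\le2\lambda/p^{i'}$, and if $i'<K$ we also have $L<\lambda/p^{i'+1}$. Since $p_{x_a}\le p$ for $a>k$, the expected number of remaining collisions is at most

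$$3\lambda\sum_{a>k}(p_{x_a}/p)^{i^*}\le3\lambda\tau.\qquad∎$$

### A.3 Proof of Lemma 7

**The pilot.** We first show that

$$\mu/4\le d\le4\mu\tag{9}$$

except with probability $2e^{-c\lambda/8}$.

Markov's inequality gives $\Pr[D_j>4\mu]\le1/4$. For the other side, let $a$ be an integer with $1\le a<\mu/4$. If $D_j>va$ for an integer $v\ge1$, then each of the first $v$ blocks of $a$ hash functions, taken alone, leaves more than $a$ points colliding with $q$. The blocks are independent, so $\Pr[D_j>va]\le\Pr[D_j>a]^v$.

Summing the tail gives $\mu\le a/\Pr[D_j\le a]$, and hence $\Pr[D_j<\mu/4]\le1/4$. Hoeffding's inequality now gives (9) for the median. From here on, fix any $d$ satisfying (9).

**The cost of a round.** Opening tries and scanning light leaves costs $O(\Lambda U\mu)=O(\Lambda B)$ in expectation, since $Ud\le B$.

For fixed $r$, the map $i\mapsto i-\Delta=\lfloor i(1-3r/s)\rfloor$ is at most two-to-one. Each heavy bucket in the first $\Lambda U/2^r$ planning tries thus contributes to at most two statistics $b_{i,r}$, and light buckets contribute nothing. We accumulate only these nonzero terms and maintain $\max_rb_{i,r}$ for each of the at most $B$ levels. This finds the plan in expected time

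$$O\Big(B+\sum_r\Lambda U2^{-r}\mu\Big)=O(\Lambda B).$$

Let $\phi_i=\mathrm E\min\{N_{i,j}/B,1\}=\mathrm E\,b_{i,0}$. Given the plan $(i,u)$, scanning heavy buckets costs $O(\Lambda B\cdot u\phi_i)$ in expectation. We claim that for $y\ge1/4$,

$$\Pr[\text{there is a plan and }u\phi_i>y]\le2e^{-\Lambda y/8}.\tag{10}$$

Fix $u$, and let $i_y$ be the largest grid level with $u\phi_{i_y}>y$, if there is one. A plan $(i,u)$ with $u\phi_i>y$ has $i\le i_y$. Hence

$$b_{i_y,0}\le b_{i,0}\le\frac1{16u}\le\frac y{2u}.$$

By (2), this has probability at most $e^{-\Lambda yU/(8u)}$. Summing over $u=U,U/2,\dots,1$ proves (10).

Integrating (10) gives $\mathrm E[u\phi_i]=O(1)$. Since $k\le B$, the whole round costs $O(\Lambda B)$ in expectation.

**The decisive round.** By (9) and Fact 2, $d\le4\tau p^{i^*}$. Let $t^*$ be the first integer with $B^*:=d2^{t^*}\ge128\tau$. Then $k\le B^*<256\tau\le n$, so $t^*$ is a round.

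Put $u^*=2^{s^*}$, so that $2p^{-i^*}\le u^*<4p^{-i^*}$. We have $2^{t^*}\ge32p^{-i^*}\ge u^*$, and $s_{\max}\ge s^*$ by hypothesis. Round $t^*$ therefore has $s\ge s^*$. By (3), the expected cost of all rounds up to $t^*$ is

$$O\Big(\sum_{t\le t^*}\big(\Lambda_{s^*}+c(t^*-t)\big)\,B^*2^{t-t^*}\Big)=O(\Lambda_{s^*}\tau).\tag{11}$$

It remains to show that the search is likely to stop by this round. Its grid contains a level $i^\circ$ with $i^*\le i^\circ\le(1+1/s)i^*$; note that $2i^*\le B^*$. As $p^{-i^*}\le2^s$, we get $p^{-i^\circ}\le2p^{-i^*}\le u^*$. By (4), for every $r$,

$$\mathrm E\,b_{i^\circ,r}\le\frac{C(i^*)+1}{B^*}\le\frac{\tau p^{i^*}}{128\tau}\le\frac1{32u^*}.$$

By (2), the pair $(i^\circ,u^*)$ is admissible except with probability $\sum_re^{-\Lambda2^r/96}\le2e^{-\Lambda/96}$. When it is admissible, the plan satisfies $u^{1/i}\ge(u^*)^{1/i^\circ}\ge1/p$, that is, $up^i\ge1$. By (10), the plan also satisfies $u\phi_i\le1/4$, except with probability $2e^{-\Lambda/32}$.

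Condition on a plan with both properties. The expected number of skipped buckets is at most $\Lambda u\phi_i\le\Lambda/4$. So more than $\Lambda/2$ are skipped with probability at most $e^{-\Lambda/12}$.

A search trie yields a given one of $x_1,\dots,x_k$ with probability at least $p^i-\phi_i\ge3/(4u)$. Each of these points is therefore missed with probability at most $e^{-3\Lambda/4}\le\eta/2$. By Markov's inequality, fewer than $m$ of them are found with probability at most $\theta/2$.

Since $\Lambda\ge c\lambda$, the other exceptional probabilities, including that of the pilot, sum to at most $\eta/2\le\theta/2$ for large $c$. Thus, with probability at least $1-\theta$, inequality (9) holds and the search stops by round $t^*$.

The pilot has expected cost $O(\lambda\mu)=O(\lambda\tau)$. Adding (11) and conditioning on this event, which has probability at least $1/2$, proves the lemma. ∎
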